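\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\HK}{\mathcal{H}_K}
\newcommand{\En}{\mathcal{E}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\Risk}{\mathcal{R}_N}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Tr}{Tr}

\begin{document}
\title{\bf The Exact Uniform Error in Learning\\ Planar Hamiltonian Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The Hamiltonian of a planar system is to be recovered from $N$ noisy values of its vector field, uniformly on an interior window and up to an additive constant. The minimax error over the balls of a Sobolev reproducing kernel Hilbert space of order $m>2$ is shown to be asymptotic to $c_m\sigma\log N/\sqrt{2\pi\rho_*N}$, where $\sigma$ is the noise level and $\rho_*$ is the smallest sampling density in the window. The constant has a phase transition: $c_m=1/(4\sqrt m-4)$ for $m\le4$ and $c_m=1/m$ for $m\ge4$. The structure-preserving kernel estimator of Hu, Ortega, and Yin attains the constant $1/(m-1)$ when it is tuned to be a Gaussian posterior mean, a case that their convergence theory leaves out. No other regularization exponent does as well, and no linear estimator does better. The smaller constant $c_m$ is attained by explicit thresholding along the regularization path. The mechanism behind these results is that the error of the kernel estimator is asymptotically a Gaussian free field.
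\end{abstract}

\tableofcontents

\section{Introduction}

A conservative system with one degree of freedom evolves according to {\bf Hamilton's equations}
\[
\dot z=X_H(z):=J\nabla H(z),\qquad z\in\R^2,
\]
with $J$ the canonical symplectic matrix. Hu, Ortega, and Yin \cite{HOY} proposed to learn $H$, in any dimension, by a kernel ridge regression on noisy values of $X_H$. They proved convergence in the norm of the reproducing kernel Hilbert space (RKHS) for regularization parameters $\lambda\propto N^{-\alpha}$ with $\alpha<1/3$, or $\alpha<1/2$ under a coercivity hypothesis.

Two features of their work suggest a further question. First, their estimator is a Gaussian process posterior mean for $\alpha=1$, which lies outside both ranges. Second, most of their experiments measure a different error from their theorems: the learned function is shifted vertically and the remaining pointwise mismatch is plotted. The size of this mismatch has a dynamical meaning, since it bounds the variation of the true energy along the learned trajectories, with no growth in time \cite[Section 1]{HMOV}. We therefore ask: {\it how small can the largest mismatch after a vertical shift be made, and does the posterior mean achieve the optimum?}

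We answer both questions in the plane, with exact constants. The plane is the critical case. Integrating a noisy gradient produces a Brownian motion on the line and a field dominated by its finest scale in three or more dimensions. In two dimensions all the scales contribute equally.

\paragraph{Setting and summary of the results.}
We observe the pairs $(Z^{(n)},X^{(n)})$, where
\[
X^{(n)}=J\nabla H(Z^{(n)})+\eps^{(n)},\qquad n=1,\dots,N.
\]
We write $W^s$ for the $L^2$ Sobolev space of order $s$, and assume the following throughout.
\begin{description}
\item[(A1)] The states $Z^{(n)}$ are IID in a bounded open convex set $\Omega\subset\R^2$. Their density $\rho$ is Lipschitz and bounded away from zero on $\Omega$.
\item[(A2)] The errors $\eps^{(n)}$ are IID $\mathcal N(0,\sigma^2I_2)$, $\sigma>0$, and independent of the states.
\item[(A3)] The RKHS $\HK$ equals $W^m(\R^2)$, with an equivalent norm $\|\cdot\|_K$, for a real number $m>2$.
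\end{description}
Condition (A3) covers the Sobolev and Mat\'ern kernels, and $m>2$ is exactly what makes gradient evaluation continuous. Fix a compact window $Q\subset\Omega$ that is the closure of a nonempty open set, and a radius $R>0$. The {\bf mismatch seminorm} and the {\bf risk} of an estimator $\widehat H$ are
\[
|f|_Q:=\inf_{c\in\R}\sup_Q|f-c|=\tfrac12\osc_Qf,\qquad
\Risk(\widehat H):=\sup_{\|H\|_K\le R}\E\,|\widehat H-H|_Q,
\]
where $\osc=\sup-\inf$. An estimator is {\bf linear} if it is linear in $\mathbf X=(X^{(n)})_n$ for each value of $\mathbf Z=(Z^{(n)})_n$. An example is the {\bf structure-preserving kernel estimator} of \cite{HOY},
\begin{equation}\label{krr}
\widehat h_\alpha:=\mathop{\arg\min}_{h\in\HK}\ \frac1N\sum_{n=1}^N|X_h(Z^{(n)})-X^{(n)}|^2+\lambda_\alpha\|h\|_K^2,\qquad \lambda_\alpha:=\sigma^2N^{-\alpha}.
\end{equation}
The posterior mean for the prior $\mathcal{GP}(0,K)$ is $\widehat h_1$. Our unit of error is
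\[
\psi_N:=\frac{\sigma\log N}{\sqrt{2\pi\rho_*N}},\qquad \rho_*:=\min_Q\rho .
\]

\begin{enumerate}[leftmargin=*]
\item The {\bf exact minimax risk} (Theorem \ref{minimax}) is
\begin{equation}\label{cm}
\inf_{\widehat H}\Risk(\widehat H)\sim c_m\psi_N,\qquad
c_m:=\begin{cases}\dfrac1{4(\sqrt m-1)},&2<m\le4,\\[3mm] \dfrac1m,&m\ge4.\end{cases}
\end{equation}
It is attained by the estimator of Section \ref{sec-path}, which combines about $\log N$ solutions of \eqref{krr} and does not use $R$.

\item The {\bf posterior mean is asymptotically minimax among linear estimators} (Theorem \ref{linear}):
\[
\inf_{\widehat H\ \mathrm{linear}}\Risk(\widehat H)\sim\Risk(\widehat h_1)\sim\frac{\psi_N}{m-1}.
\]
Since $c_m<1/(m-1)$, it always has the optimal rate and never has the optimal constant. For $m=3$ the two constants are $0.341\ldots$ and $0.5$, so a linear method asymptotically needs more than twice as many observations.

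\item The exponent $\alpha=1$ is the {\bf only optimal exponent} in \eqref{krr} (Theorem \ref{linear}). Smaller exponents lose a power of $N$, and larger ones lose at least a constant factor.
\end{enumerate}

\paragraph{Comparison with related results.}
The bounds of \cite{HOY}, and those for trajectory data in \cite{HMOV}, hold in every dimension and control the stronger RKHS norm. They require a source condition, and the uniform rates that they imply are at best $N^{-1/4}$. We use no source condition. Mean square rates for kernel methods that combine values and derivatives are obtained in \cite{BBMR}, and uniform rates for kernel ridge regression from function values in \cite{TZ}.

It is known that derivative data can produce nearly parametric rates. Hall and Yatchew \cite{HY} showed that such data reduce the effective dimension. Dai and Chien \cite{DC} found, up to constants, the rate $N^{-1}\log N$ for the integrated squared error in bivariate tensor product spaces. The logarithmic growth of the variance is also classical in wavefront reconstruction \cite{Noll}. To our knowledge, no exact minimax constant for the uniform error was known in this problem.

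Exact uniform constants go back to Korostelev \cite{Kor} and Donoho \cite{Don}, who treated H\"older classes and found linear estimators to be optimal. See \cite{Gai} for random designs, \cite{Tsy} for adaptation on Sobolev classes, and \cite{KT} for pointwise estimation from indirect data. Those constants come from an optimal recovery problem at a single scale. Here the error accumulates over about $\log N$ scales, and this is why \eqref{cm} depends neither on $R$ nor on the choice of norm in (A3).

We borrow several tools. The constant $1/(m-1)$ reflects the leading order of the maximum of the planar free field, found by Bolthausen, Deuschel, and Giacomin \cite{BDG}. Lemma \ref{thin} uses Kistler's second moment method with finitely many scales \cite{Kis,Arg}. The bias is bounded by Aubin--Nitsche duality. Our estimator is related to pointwise bandwidth selection \cite{LMS} and to soft thresholding \cite{DJKP}. The new ingredients are its thresholds, which are half the difference of two extreme values, and the prior in Proposition \ref{bayes}, which shows that they cannot be improved.

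\section{The kernel estimator and its energy norms}

Unless stated otherwise, $\alpha$ ranges over a compact subinterval of $(0,m-1)$, $\|H\|_K\le R$, and $N$ is large. Constants $c,C>0$ may depend on that interval and on $\Omega,Q,\rho,K,\sigma,R$. The {\bf resolution} of $\widehat h_\alpha$ is
\[
r=r_\alpha:=N^{-\alpha/(2m-2)},\qquad\text{so that}\qquad \lambda_\alpha=\sigma^2r^{2m-2}.
\]
An {\bf $r$-cell} is a square of the grid $r\mathbb Z^2$. We write $f^\circ$ for $f$ minus its Lebesgue average over $\Omega$, and $\E_\eps$ for the expectation given the states.

\subsection{Decomposition of the error}

Define the forms
\[
\En(h,g):=\int_\Omega\nabla h\cdot\nabla g\,\rho\,\mathrm dz,\qquad
\En_N(h,g):=\frac1N\sum_{n=1}^N\nabla h(Z^{(n)})\cdot\nabla g(Z^{(n)}),
\]
which correspond to the operators $B$ and $B_N$ of \cite{HOY}, and abbreviate $\En(h)=\En(h,h)$ and $\En_N(h)=\En_N(h,h)$. We use the inner products
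$\langle\cdot,\cdot\rangle_\alpha:=\En+\lambda_\alpha\langle\cdot,\cdot\rangle_K$ and
$\langle\cdot,\cdot\rangle_{\alpha,N}:=\En_N+\lambda_\alpha\langle\cdot,\cdot\rangle_K$ on $\HK$. The normal equations of \eqref{krr} give
\[
\widehat h_\alpha-H=\xi_\alpha-b_{\alpha,N}.
\]
Here the {\bf noise} $\xi_\alpha$, the {\bf bias} $b_{\alpha,N}$, and the deterministic counterpart $b_\alpha$ of the bias are defined by
\begin{equation}\label{normal}
\langle\xi_\alpha,g\rangle_{\alpha,N}=\frac1N\sum_{n=1}^N\eps^{(n)}\cdot X_g(Z^{(n)}),\qquad
\langle b_{\alpha,N},g\rangle_{\alpha,N}=\langle b_\alpha,g\rangle_\alpha=\lambda_\alpha\langle H,g\rangle_K
\end{equation}
for all $g\in\HK$. Testing each equation with its solution shows that, for every $\alpha>0$ and all states,
\begin{equation}\label{apriori}
\|b_\alpha\|_K,\ \|b_{\alpha,N}\|_K\le\|H\|_K,\qquad
\|b_\alpha\|_\alpha^2,\ \|b_{\alpha,N}\|_{\alpha,N}^2\le\lambda_\alpha\|H\|_K^2,\qquad
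\E_\eps\|\xi_\alpha\|_K^4\le CN^{2\alpha}.
\end{equation}

\subsection{Estimates in the energy norm}

For $f\in L^2(\Omega)$ with zero average, let $\varphi_f\in W^1(\Omega)$ be the solution with zero average of the Neumann problem $\En(\varphi_f,g)=\int_\Omega fg$, $g\in W^1(\Omega)$. The next two lemmas are proved in Appendix \ref{app-proofs}.

\begin{lemma}\label{energy}
Let $h\in\HK$ and let $f$ be as above.
\begin{description}
\item[(i)] $\sup_\Omega|\nabla h|\le Cr^{-1}\|h\|_\alpha$.
\item[(ii)] $\sup_Q|h^\circ|\le\Big(\sqrt{\log(1/r)/(2\pi\rho_*)}+C\Big)\|h\|_\alpha$.
\item[(iii)] There is $g_f\in\HK$ such that $\En(\varphi_f-g_f)+\lambda_\alpha\|g_f\|_K^2\le Cr^2\|f\|_{L^2}^2$.
\end{description}
\end{lemma}

\begin{lemma}\label{design}
Let $\delta_\alpha:=\log^2N/(r\sqrt N)$. The event
\[
\D_\alpha:=\big\{|\En_N(h,g)-\En(h,g)|\le\delta_\alpha\|h\|_\alpha\|g\|_\alpha\ \text{ for all }h,g\in\HK\big\}
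\]
has probability at least $1-2e^{-\log^2N}$.
\end{lemma}

Since $\alpha<m-1$, the number $\delta_\alpha$ decays like a power of $N$. By \eqref{apriori}, the complement of $\D_\alpha$ contributes less than any power of $N^{-1}$ to the risk of $\widehat h_\alpha$.

Let $F$ be a bounded linear functional on $\HK$, with representer $g$ for $\langle\cdot,\cdot\rangle_{\alpha,N}$. By \eqref{normal}, $F(\xi_\alpha)$ is a centered Gaussian variable given the states, and on $\D_\alpha$
\begin{equation}\label{var}
\E_\eps F(\xi_\alpha)^2=\frac{\sigma^2}N\En_N(g)\le\frac{\sigma^2}{N(1-\delta_\alpha)}\sup_{\|h\|_\alpha\le1}F(h)^2 .
\end{equation}

\section{Uniform error analysis of the kernel estimator}

\paragraph{The bias.}
For $\alpha<1$ the bias can be much larger than $\psi_N$, but only on a few cells.

\begin{proposition}[{\bf Sparsity of the bias}]\label{bias}
We have $\|b_\alpha^\circ\|_{L^2(\Omega)}\le Cr^m$. There is a constant $C_0$ such that the deterministic set
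\[
A_\alpha:=\{z\in Q:\ |b_\alpha^\circ(z)|>C_0N^{-1/2}\}
\]
meets fewer than $N^{1-\alpha}$ of the $r$-cells. In particular, $A_\alpha$ is empty for $\alpha\ge1$. Moreover, $\sup_Q|b_{\alpha,N}^\circ-b_\alpha^\circ|=o(N^{-1/2})$ on $\D_\alpha$, uniformly in $\alpha$, $H$, and the states.
\end{proposition}

\begin{proof}
Take $f=b_\alpha^\circ$ in Lemma \ref{energy}(iii). By \eqref{normal} and \eqref{apriori},
\[
\|f\|_{L^2}^2=\En(\varphi_f,b_\alpha)=\En(\varphi_f-g_f,b_\alpha)+\lambda_\alpha\langle H-b_\alpha,g_f\rangle_K\le Cr\sqrt{\lambda_\alpha}\,\|f\|_{L^2},
\]
which is the first claim. Summing the Sobolev inequality for $W^2$ over unit squares and rescaling gives
\[
\sum_{r\text{-cells }S}\ \sup_S|g|^2\le C\big(r^{-2}\|g\|_{L^2}^2+r^{2m-2}\|g\|_{W^m}^2\big),\qquad g\in W^m(\R^2).
\]
Let $g$ be the extension of $b_\alpha^\circ|_\Omega$ given by Theorem \ref{sobolev}(i). The right side is then at most $C_0^2r^{2m-2}=C_0^2N^{-\alpha}$ for a suitable $C_0$. Every cell that meets $A_\alpha$ contributes more than $C_0^2/N$ to the left side, and the count follows.

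Finally, $\langle b_{\alpha,N}-b_\alpha,g\rangle_{\alpha,N}=(\En-\En_N)(b_\alpha,g)$ for all $g\in\HK$. Hence, on $\D_\alpha$,
\[
\|b_{\alpha,N}-b_\alpha\|_\alpha\le2\delta_\alpha\|b_\alpha\|_\alpha\le Cr^{m-2}N^{-1/2}\log^2N .
\]
The last claim follows from Lemma \ref{energy}(ii), because $m>2$.
\end{proof}

\paragraph{The noise.}
The maximum of the noise over a set is controlled by the number of cells that the set meets.

\begin{proposition}[{\bf Maximum of the noise}]\label{noise}
Let $0\le\beta\le1$, and let $A\subset Q$ be a deterministic set that meets at most $C_1N^\beta$ of the $r$-cells. On $\D_\alpha$,
\[
\sup_A|\xi_\alpha^\circ|\le\sqrt{\frac{\alpha\beta}{m-1}}\;\psi_N+U,\qquad\text{where }U\ge0\text{ and }(\E_\eps U^4)^{1/4}\le C\sqrt{\frac{\log N}N}.
\]
The constant $C$ depends on $A$ and $\beta$ only through $C_1$.
\end{proposition}

\begin{proof}
Choose a point $z_S\in A\cap S$ in each cell $S$ that meets $A$. By \eqref{var} and Lemma \ref{energy}(ii), the standard deviation of $\xi_\alpha^\circ(z_S)$ is at most
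\[
s:=\psi_N\sqrt{\frac{\alpha}{2(m-1)\log N}}+\frac C{\sqrt N}.
\]
By Lemma \ref{gauss}, $\max_S|\xi_\alpha^\circ(z_S)|$ is at most $s(\sqrt{2\beta\log N}+C)$ plus a variable whose $L^4$ norm is at most $Cs$. This is a bound of the required form.

Next choose an $N^{-m}$-dense subset of $A$ with at most $CN^{2m}$ points. If such a point $z$ lies in $S$, then $\xi_\alpha(z)-\xi_\alpha(z_S)$ has variance at most $C/N$, by \eqref{var}, Lemma \ref{energy}(i), and the convexity of $\Omega$. The maximum modulus of these differences has $L^4$ norm at most $C\sqrt{\log N/N}$. Passing from the dense subset to $A$ costs at most $CN^{-m}\|\xi_\alpha\|_K$, which is negligible by \eqref{apriori}.
\end{proof}

The whole window meets at most $Cr^{-2}=CN^{\alpha/(m-1)}$ cells. Taking $A=Q$ and using Proposition \ref{bias}, we obtain the following bound.

\begin{theorem}[{\bf Upper bound for the kernel estimator}]\label{upper-krr}
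For $1\le\alpha<m-1$,
\[
\Risk(\widehat h_\alpha)\le\Big(\frac\alpha{m-1}+\frac C{\sqrt{\log N}}\Big)\psi_N .
\]
\end{theorem}

The next result is not needed later, but it identifies the field whose maximum we have just bounded.

\begin{proposition}[{\bf Free field limit}]
Let $1-1/m<\alpha<m-1$. For every $f\in L^2(\Omega)$ that has zero average and vanishes outside $Q$,
\[
\sqrt N\int f\,(\widehat h_\alpha-H)\ \longrightarrow\ \mathcal N\Big(0,\ \sigma^2\int f\varphi_f\Big)\quad\text{in distribution}.
\]
Thus, on these test functions, $\sqrt N(\widehat h_\alpha-H)/\sigma$ converges to the Gaussian free field of the Neumann operator $-\operatorname{div}(\rho\nabla)$.
\end{proposition}

\begin{proof}
We work on $\D_\alpha$. Since $r^m=o(N^{-1/2})$, the bias is negligible by Proposition \ref{bias}. Let $g$ represent $h\mapsto\int fh$ for $\langle\cdot,\cdot\rangle_{\alpha,N}$. For all $h\in\HK$,
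\[
\langle g-g_f,h\rangle_{\alpha,N}=\En(\varphi_f-g_f,h)+(\En-\En_N)(g_f,h)-\lambda_\alpha\langle g_f,h\rangle_K\le C(r+\delta_\alpha)\|f\|_{L^2}\|h\|_\alpha .
\]
Hence $\En_N(g)\to\En(\varphi_f)=\int f\varphi_f$, and the equality in \eqref{var} gives the result.
\end{proof}

\section{Thresholding along the regularization path}\label{sec-path}

Let $\alpha_0:=1-1/m$. For $\alpha\in[\alpha_0,1]$ put
\[
u(\alpha):=\frac\alpha{m-1},\qquad v(\alpha):=\sqrt{\frac{\alpha(1-\alpha)}{m-1}} .
\]
Then $v\le u$, with equality at $\alpha_0$. Up to lower order terms, the noise of $\widehat h_\alpha$ is at most $u(\alpha)\psi_N$ on $Q$, and at most $v(\alpha)\psi_N$ on the set where the bias is large. The constant \eqref{cm} is the largest value of the average of these two levels:
\begin{equation}\label{variational}
c_m=\max_{\alpha_0\le\alpha\le1}\frac{u(\alpha)+v(\alpha)}2 .
\end{equation}
Indeed, the substitution $\alpha=(1+\cos t)/2$ turns this concave function of $\alpha$ into $(1+\cos t+\sqrt{m-1}\sin t)/(4m-4)$. Its maximum over $[0,1]$ is $(1+\sqrt m)/(4m-4)$, attained at $\alpha=(1+m^{-1/2})/2$. This point belongs to $[\alpha_0,1]$ exactly when $m\le4$. Otherwise the maximum in \eqref{variational} is attained at $\alpha_0$ and equals $1/m$.

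Let $j_*:=\lceil\log N\rceil$ and, for $0\le j\le j_*$, set
\[
\alpha_j:=\alpha_0+\frac j{mj_*},\qquad t_j:=\frac{u(\alpha_j)-v(\alpha_j)}2\,\psi_N .
\]
Starting from $\widehat H_0:=\widehat h_{\alpha_0}^\circ$, define
\begin{equation}\label{path}
\widehat H_j(z):=\text{the point of }\big[\widehat h_{\alpha_j}^\circ(z)-t_j,\ \widehat h_{\alpha_j}^\circ(z)+t_j\big]\text{ nearest to }\widehat H_{j-1}(z).
\end{equation}
The {\bf path estimator} is $\widehat H_*:=\widehat H_{j_*}$. It follows the kernel estimators towards the posterior mean, and moves only when it would otherwise fall more than $t_j$ behind.

\begin{theorem}[{\bf Upper bound for the path estimator}]\label{upper-path}
$\Risk(\widehat H_*)\le\big(c_m+C(\log N)^{-1/4}\big)\psi_N$.
\end{theorem}

\begin{proof}
Write $A_j,u_j,v_j$ for the objects with parameter $\alpha_j$. Let $\Delta\ge0$ be the smallest number such that
\begin{align}
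|\widehat h_{\alpha_j}^\circ-H^\circ|&\le u_j\psi_N+\Delta\quad\text{on }Q\setminus A_j,&&0\le j\le j_*,\label{all}\\
|\widehat h_{\alpha_j}^\circ-H^\circ|&\le v_j\psi_N+\Delta\quad\text{on }A_{j-1}\setminus A_j,&&1\le j\le j_*.\label{few}
\end{align}
Since $N^{\alpha_j-\alpha_{j-1}}\le e$, consecutive resolutions are comparable, and $A_{j-1}$ meets at most $CN^{1-\alpha_j}$ of the $r_{\alpha_j}$-cells. Apply Proposition \ref{bias}, and Proposition \ref{noise} with $A=Q$ and with $A=A_{j-1}$. On $\D:=\bigcap_j\D_{\alpha_j}$ we get
\[
\E_\eps\Delta\le Cj_*^{1/4}\sqrt{\log N/N}\le C(\log N)^{-1/4}\psi_N .
\]

We claim that $|\widehat H_j-H^\circ|\le c_m\psi_N+\Delta$ on $Q\setminus A_j$. For $j=0$ this follows from \eqref{all}, because $u_0=v_0\le c_m$. Let $j\ge1$ and $z\in Q\setminus A_j$. By \eqref{variational},
\[
v_j\psi_N+t_j=u_j\psi_N-t_j\le c_m\psi_N .
\]
If $z\in A_{j-1}$, the claim follows from \eqref{few}. If $z\notin A_{j-1}$, then $\widehat H_{j-1}(z)$ is within $c_m\psi_N+\Delta$ of $H^\circ(z)$ by induction. By \eqref{all}, so is some point of the interval in \eqref{path}. The value $\widehat H_j(z)$ lies between these two points, which proves the claim.

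Since $\alpha_{j_*}=1$, the set $A_{j_*}$ is empty, and $|\widehat H_*-H|_Q\le c_m\psi_N+\Delta$. Finally, $\E_\eps|\widehat H_*-H|_Q\le Cj_*\sqrt N$ for all states by \eqref{apriori}, so the complement of $\D$ is negligible by Lemma \ref{design}.
\end{proof}

\begin{remark}
The recursion defines a Lipschitz function on $\R^2$ whose Lipschitz constant has expectation at most $Cj_*\sqrt N$. Mollifying it at scale $N^{-2}$ preserves Theorem \ref{upper-path} and yields a smooth Hamiltonian vector field.
\end{remark}

\section{Lower bounds and exact constants}

We prove a lower bound in a Gaussian model on a tree, and then embed that model in the learning problem.

\subsection{A Gaussian model on a tree}

Fix a depth $k$. The {\bf nodes} are the words of lengths $1,\dots,k$ over $\{1,\dots,M\}$, and the {\bf leaves} are the words of length $k$. We write $x|j$ for the prefix of $x$ of length $j$. Let $E$ be a finite-dimensional Euclidean space, and suppose that a unit vector $e_j(x)\in E$ is given for every leaf $x$ and every $j\le k$. A parameter is a family $\theta=(\theta_w)$ of vectors of $E$ indexed by the nodes, with $|\theta|^2=\sum_w|\theta_w|^2$. One observes $y=\theta+g$, with $g$ standard Gaussian, and wishes to estimate the function
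\[
\Theta_\theta(x):=\sum_{j=1}^k\langle\theta_{x|j},e_j(x)\rangle
\]
on the leaves. Put $L:=\sqrt{2\log M}$. Limits in this subsection are taken as $M\to\infty$ and are uniform in $E$ and in the vectors $e_j(x)$. From now on, constants may also depend on $k$.

\begin{lemma}\label{thin}
Fix $\gamma\ge0$ and $c>0$ with $c^2<1-\gamma/k$. Let $T$ be a set of at least $M^k/10$ leaves. Mark each leaf of $T$ with probability at least $M^{-\gamma}$, independently of the others and of $g$. With probability tending to one, uniformly in $T$ and in the marking probabilities, some marked leaf satisfies $\Theta_g(x)\ge ckL$.
\end{lemma}

\begin{proof}
After thinning, we may assume that all the marking probabilities equal $p=M^{-\gamma}$. Let $q:=\Prob(\mathcal N(0,1)\ge cL)=M^{-c^2+o(1)}$. Let $S$ count the marked leaves for which all $k$ summands of $\Theta_g(x)$ are at least $cL$. Then $\E S=|T|pq^k\to\infty$.

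Two distinct leaves whose longest common prefix has length $i$ are both counted with probability at most $p^2q^{2k-i}$, and the two events are independent if $i=0$. Each leaf has at most $M^{k-i}$ such partners. Since $c<1$,
\[
\frac{\Var S}{(\E S)^2}\le\frac1{\E S}+10\sum_{i=1}^{k-1}(Mq)^{-i}\longrightarrow0 .
\]
Chebyshev's inequality gives $\Prob(S>0)\to1$.
\end{proof}

The prior below is almost flat on the first levels of the tree and plants isolated paths on the remaining ones. In many subtrees the data show a high path that may or may not have been planted. An estimator that trusts these paths overshoots on some of them, and one that distrusts them undershoots on others.

\begin{proposition}[{\bf Lower bound on the tree}]\label{bayes}
Let $k=k_1+k_2$ with $k_1,k_2\ge1$, and let $a:=\sqrt{k_1/k}$. There is a prior with $\E|\theta|^2\le CM^{k_1}\dim(E)\log M$ such that, for every $\eta>0$,
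\[
\inf_{\widehat\Theta}\ \Prob\big(\osc(\widehat\Theta-\Theta_\theta)\ge(1+a-\eta)kL\big)\longrightarrow1 .
\]
The infimum is over all estimators $\widehat\Theta$ based on $y$.
\end{proposition}

\begin{proof}
{\bf Step 1: the prior.} At the nodes of length at most $k_1$, take independent $\theta_w\sim\mathcal N(0,(\log M)I)$. Independently, each node $w$ of length $k_1$ is declared {\it empty} with probability $1/2$, and otherwise {\it selects} a uniformly random leaf $x$ below it. In the latter case set $\theta_{x|j}=\kappa e_j(x)$ for $k_1<j\le k$, where $\kappa:=(1+a)L$. All other coordinates vanish. The bound on $\E|\theta|^2$ is immediate.

The posterior has the same product structure. On the first $k_1$ levels it reads $\theta_w=\omega^2y_w+\omega g'_w$, where $\omega^2=\log M/(1+\log M)$ and $g'$ is standard Gaussian. For a leaf $x$ below a node $w$ of length $k_1$, the posterior odds of ``$w$ selects $x$'' against ``$w$ is empty'' are
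\[
O(x)=M^{-k_2}\exp\big(\kappa Y(x)-k_2\kappa^2/2\big),\qquad Y(x):=\sum_{j>k_1}\langle y_{x|j},e_j(x)\rangle .
\]

{\bf Step 2: ambiguous nodes.} Fix a small $\zeta>0$. Call a node $w$ of length $k_1$ {\it ambiguous} if the sum of $O(x)$ over the leaves below $w$ is at most $2$, and one of these leaves satisfies $Y(x)\ge(1-\zeta)k_2L$. Let $x(w)$ be the first such leaf.

Given that $w$ is empty, the sum has expectation one, so the first condition has probability at least $1/2$. The second has probability tending to one, by Lemma \ref{thin} at depth $k_2$ with $\gamma=0$. The nodes are therefore ambiguous independently, each with probability at least $1/4-o(1)$. With probability tending to one, at least $M^{k_1}/5$ of them are ambiguous.

Fix an observation $y$ for which this holds. For an ambiguous node,
\[
\log_MO(x(w))\ge k_2\big(-1+2(1+a)(1-\zeta)-(1+a)^2\big)\ge-k_2(a^2+4\zeta).
\]
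Consequently, for large $M$,
\begin{equation}\label{post}
\Prob(w\text{ is empty}\mid y)\ge\tfrac13,\qquad
\Prob(w\text{ selects }x(w)\mid y)\ge M^{-k_2(a^2+5\zeta)} .
\end{equation}

{\bf Step 3: errors of both signs.} For ambiguous $w$ define
\[
D(w):=\widehat\Theta(x(w))-\omega^2\sum_{j\le k_1}\langle y_{w|j},e_j(x(w))\rangle,\qquad
G(w):=\sum_{j\le k_1}\langle g'_{w|j},e_j(x(w))\rangle .
\]
The error $\widehat\Theta-\Theta_\theta$ at $x(w)$ equals $D(w)-\omega G(w)$ if $w$ is empty. It equals $D(w)-\omega G(w)-k_2\kappa$ if $w$ selects $x(w)$. Let $D_0$ be a median of the numbers $D(w)$. The sets $T_+=\{D\ge D_0\}$ and $T_-=\{D\le D_0\}$ are determined by $y$, and each has at least $M^{k_1}/10$ elements.

We apply Lemma \ref{thin} twice, at depth $k_1$ and under the posterior. In $T_+$, mark the empty nodes and use the noise $-g'$, with $\gamma=\zeta$ and $c=1-\zeta$. With probability tending to one, some leaf has error at least
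\[
D_0+\omega(1-\zeta)k_1L .
\]
In $T_-$, mark the nodes $w$ that select $x(w)$, and use the noise $g'$ with $\gamma=k_2(a^2+5\zeta)$, as \eqref{post} permits. Since $1-k_2a^2/k_1=a^2$, we may take $c=a_\zeta:=(a^2-6\zeta k_2/k_1)^{1/2}$. With probability tending to one, some leaf has error at most
\[
D_0-\omega a_\zeta k_1L-(1+a)k_2L .
\]
The difference of the two bounds, divided by $L$, tends to $(1+a)k$ as $M\to\infty$ and then $\zeta\to0$.
\end{proof}

\subsection{From the tree to Hamiltonian systems}

The following proposition rests on the scale invariance of the planar Dirichlet integral. It is proved in Appendix \ref{app-embed}.

\begin{proposition}[{\bf Embedding of the tree}]\label{embed}
Fix $0<\alpha<m-1$, $k\ge1$, and $\rho'>\rho_*$. For large $N$ there is a tree model of depth $k$, with $M\asymp r_\alpha^{-2/(k+1)}$ and $\dim E\le CM$, together with points $z_x\in Q$ indexed by the leaves and a linear map $\theta\mapsto H_\theta\in\HK$. These objects do not depend on the states and have the following properties.
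\begin{description}
\item[(i)] $\|H_\theta\|_K\le CN^{(\alpha-1)/2}|\theta|$.
\item[(ii)] On $\D_\alpha$, the map $P\theta:=\sigma^{-1}X_{H_\theta}(\mathbf Z)\in\R^{2N}$ is a contraction.
\item[(iii)] $H_\theta(z_x)=\tau\,\Theta_\theta(x)$, where $\displaystyle\tau L\sim\sqrt{\frac{\rho_*}{\rho'}}\,\frac{\alpha\,\psi_N}{(m-1)(k+1)}$.
\end{description}
\end{proposition}

By (ii), the data can be simulated from the tree observation $y=\theta+g$. Indeed, for states in $\D_\alpha$ and an independent standard Gaussian vector $g''$, the vector
\begin{equation}\label{simulate}
\sigma\big(Py+(I-PP^*)^{1/2}g''\big)
\end{equation}
has the law of $\mathbf X$ under $H_\theta$.

\begin{theorem}[{\bf Exact minimax risk}]\label{minimax}
Under {\rm(A1)--(A3)}, for every $R>0$,
\[
\lim_{N\to\infty}\psi_N^{-1}\inf_{\widehat H}\Risk(\widehat H)=\lim_{N\to\infty}\psi_N^{-1}\Risk(\widehat H_*)=c_m .
\]
\end{theorem}

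\begin{proof}
By Theorem \ref{upper-path}, only the lower bound remains. Let $\alpha\in[\alpha_0,1)$ be the maximizer in \eqref{variational}, and put
\[
a_*:=\frac{v(\alpha)}{u(\alpha)}=\sqrt{\frac{(m-1)(1-\alpha)}\alpha}\in(0,1].
\]
Fix a large $k$, and let $k_1$ be the largest integer with $k_1+1<a_*^2(k+1)$. Then $1\le k_1<k$. Draw $\theta$ from the prior of Proposition \ref{bayes}. By Proposition \ref{embed}(i) and the choice of $k_1$,
\[
\E\|H_\theta\|_K^2\le CN^{\alpha-1}M^{k_1+1}\log M\le CN^{\alpha-1+\frac{\alpha(k_1+1)}{(m-1)(k+1)}}\log N\longrightarrow0 .
\]
Thus $\|H_\theta\|_K\le R$ with probability tending to one.

Apply any estimator $\widehat H$ to the data \eqref{simulate}. For fixed states in $\D_\alpha$ and fixed $g''$, the function $x\mapsto\widehat H(z_x)/\tau$ is an estimator in the tree model. Hence $|\widehat H-H_\theta|_Q\ge\frac12(1+a-\eta)k\tau L$ with probability tending to one, uniformly in $\widehat H$. It follows that
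\[
\liminf_{N\to\infty}\psi_N^{-1}\inf_{\widehat H}\Risk(\widehat H)\ge\frac{1+a-\eta}2\cdot\frac k{k+1}\sqrt{\frac{\rho_*}{\rho'}}\;u(\alpha).
\]
Let $\eta\to0$, $\rho'\to\rho_*$, and $k\to\infty$. Then $a\to a_*$, and the right side tends to $(u(\alpha)+v(\alpha))/2=c_m$.
\end{proof}

\subsection{Linear estimators and the Gaussian posterior mean}

For a linear estimator $\widehat H=T_{\mathbf Z}(\mathbf X)$, define its noise-free error
\[
\beta_N:=\sup_{\|H\|_K\le1}\E\,|T_{\mathbf Z}(X_H(\mathbf Z))-H|_Q .
\]
Jensen's inequality gives $R\beta_N\le\Risk(\widehat H)$. When $\beta_N$ is small, the estimator reproduces fine details, and by linearity it reproduces the noise at the same scales.

\begin{proposition}\label{lin-low}
Let $0<\alpha'<m-1$. If $\beta_N\le N^{-\alpha'/2+o(1)}$ along a sequence of sample sizes, then $\liminf\psi_N^{-1}\Risk(\widehat H)\ge\alpha'/(m-1)$ along that sequence.
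\end{proposition}

\begin{proof}
Apply Proposition \ref{embed} with some $\alpha<\alpha'$. Restrict all functions to the points $z_x$, regard them modulo constants, and set
\[
V\theta:=\E\big[T_{\mathbf Z}(\sigma P\theta)-H_\theta\ \big|\ \D_\alpha\big].
\]
This is a deterministic linear map, and for large $N$
\[
\osc(V\theta)\le C\beta_NN^{(\alpha-1)/2}|\theta|\le N^{-1/2}|\theta|.
\]
For standard Gaussian $g$, each difference $Vg(x)-Vg(x')$ is therefore a centered Gaussian variable with variance at most $1/N$. There are at most $N$ leaves, so $\E\osc(Vg)\le C\sqrt{\log N/N}$.

Now take $H=0$ and represent the data by \eqref{simulate} with $y=g$. Jensen's inequality, applied to the average over the states and $g''$, gives
\[
\Risk(\widehat H)\ge\tfrac12\Prob(\D_\alpha)\,\E\osc(\tau\Theta_g+Vg)\ge(1-o(1))\,k\tau L-C\sqrt{\log N/N}.
\]
The second inequality uses Lemma \ref{thin} for $g$ and $-g$, with $\gamma=0$ and $c$ arbitrarily close to one. Use Proposition \ref{embed}(iii), and let $k\to\infty$, $\rho'\to\rho_*$, and $\alpha\to\alpha'$.
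\end{proof}

\begin{theorem}[{\bf Linear optimality of the posterior mean}]\label{linear}
Under {\rm(A1)--(A3)}, for every $R>0$,
\[
\inf_{\widehat H\ \mathrm{linear}}\Risk(\widehat H)\sim\Risk(\widehat h_1)\sim\frac{\psi_N}{m-1}.
\]
Moreover, the following statements hold for fixed $\alpha>0$.
\begin{description}
\item[(i)] If $\alpha<1$, then $\Risk(\widehat h_\alpha)\ge cN^{-\alpha/2}$.
\item[(ii)] If $1\le\alpha<m-1$, then $\Risk(\widehat h_\alpha)\sim\alpha\psi_N/(m-1)$.
\item[(iii)] If $\alpha\ge m-1$, then $\liminf\psi_N^{-1}\Risk(\widehat h_\alpha)\ge1$.
\end{description}
\end{theorem}

\begin{proof}
If linear estimators have risk $O(\psi_N)$ along a sequence of sample sizes, then $\beta_N=O(\psi_N)$, and Proposition \ref{lin-low} applies with $\alpha'=1$. Together with Theorem \ref{upper-krr}, this proves the first assertion.

Let $0<\alpha'<\min\{\alpha,m-1\}$. By \eqref{apriori},
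\[
\|b_{\alpha,N}\|_{\alpha',N}^2=\|b_{\alpha,N}\|_{\alpha,N}^2+(\lambda_{\alpha'}-\lambda_\alpha)\|b_{\alpha,N}\|_K^2\le\lambda_{\alpha'}\|H\|_K^2 .
\]
Lemmas \ref{energy}(ii) and \ref{design}, with parameter $\alpha'$, show that $\widehat h_\alpha$ has $\beta_N\le CN^{-\alpha'/2}\sqrt{\log N}$. Parts (ii) and (iii) follow from Proposition \ref{lin-low} and Theorem \ref{upper-krr}.

For (i), let $\phi\ne0$ be obtained by applying the Laplacian $\lceil m/2\rceil$ times to a function in $C_c^\infty(\R^2)$. Take $H(z)=t^{m-1}\phi((z-z_0)/t)$, with $z_0$ interior to $Q$ and $t$ small. Then $H$ has zero integral and is supported in $Q$. By scaling,
\[
\|H\|_K\le C,\quad\En(H)\le Ct^{2m-2},\quad\|H\|_{L^1}\le Ct^{m+1},\quad\|H\|_{L^2}^2=ct^{2m},\quad\|H\|_{W^{-m}}\le Ct^{2m}.
\]
The noise-free estimator $\widetilde h$ minimizes $\En_N(h-H)+\lambda_\alpha\|h\|_K^2$. Comparison with $h=0$ gives $\E\|\widetilde h\|_K\le C(t/r)^{m-1}$. Therefore
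\[
Ct^{m+1}\,\E|H-\widetilde h|_Q\ge\E\int H\,(H-\widetilde h)\ge t^{2m}\big(c-C(t/r)^{m-1}\big).
\]
Choosing $t$ to be a small multiple of $r$ yields $\beta_N\ge cr^{m-1}=cN^{-\alpha/2}$.
\end{proof}

\begin{remark}[{\bf Potentials with two degrees of freedom}]
Let $H(q,p)=\frac12|p|^2+V(q)$ with $q,p\in\R^2$, and let $X_H$ be observed with noise $\mathcal N(0,\sigma^2I_4)$ at IID states whose law does not depend on $V$. The positions and the noisy values of $\dot p=-\nabla V(q)$ form a sufficient statistic for $V$. After a rotation, this is the model studied here. If the law of the positions satisfies (A1), Theorems \ref{minimax} and \ref{linear} therefore also describe the recovery of $V$ from these data.
\end{remark}

\section{Conclusion}

A planar Hamiltonian can be learned uniformly, up to a constant, at the rate $\log N/\sqrt N$ and no faster. In the range $m>2$, additional smoothness improves only the constant. The Gaussian process value $\lambda=\sigma^2/N$ makes the structure-preserving kernel estimator asymptotically the best linear method. The remaining gap to the minimax risk is closed by the recursion \eqref{path}. The hardest point of the regularization path is $\alpha=1-1/m$ when $m\ge4$ and $\alpha=(1+m^{-1/2})/2$ when $m\le4$, which accounts for the two formulas for $c_m$.

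Our results assume Gaussian noise, a known smoothness, and a window away from $\partial\Omega$. The Neumann free field has a larger variance at the boundary, so the constant may change for windows that reach it. We have not determined that constant, the second order term of the risk, or whether $c_m$ can be attained without knowing $m$.

\appendix

\section{Auxiliary results}

\begin{theorem}\label{sobolev}
Let $\Omega\subset\R^2$ be bounded, open, and convex.
\begin{description}
\item[(i)] {\rm(\cite[Chapter VI]{Stein} and interpolation)} There is a single extension operator that is bounded from $W^s(\Omega)$ to $W^s(\R^2)$ for every $s\ge0$.
\item[(ii)] {\rm(\cite[Theorem 3.2.1.3]{Gri})} For $f\in L^2(\Omega)$, the weak solution of $-\Delta\varphi+\varphi=f$ with homogeneous Neumann conditions satisfies $\|\varphi\|_{W^2(\Omega)}\le C\|f\|_{L^2(\Omega)}$.
\end{description}
\end{theorem}

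\begin{theorem}[Operator Bernstein inequality {\cite{Min}, \cite[Theorem 27]{FS}}]\label{bernstein}
Let $T_1,\dots,T_N$ be IID self-adjoint Hilbert--Schmidt operators on a separable Hilbert space. Suppose that $\|T_1\|\le\Lambda$ and $\E T_1^2\preceq V$, with $V$ a nonzero trace class operator. Put $d_V=\log(2e\Tr V/\|V\|)$. For $t\ge1$, with probability at least $1-2e^{-t}$,
\[
\Big\|\frac1N\sum_{n=1}^NT_n-\E T_1\Big\|\le\frac{4t\Lambda d_V}{3N}+\sqrt{\frac{2t\|V\|d_V}N}.
\]
\end{theorem}

\begin{lemma}\label{gauss}
If $G_1,\dots,G_n$ are centered Gaussian variables with variances at most $s^2$, then
\[
\Prob\Big(\max_i|G_i|>s\big(\sqrt{2\log(2n)}+t\big)\Big)\le e^{-t^2/2},\qquad t\ge0 .
\]
\end{lemma}

\begin{proof}
Sum the bounds $\Prob(|G_i|>sx)\le2e^{-x^2/2}$ over $i$.
\end{proof}

\section{Deferred proofs}\label{app-proofs}

\subsection{Proof of Lemma \ref{energy}}

{\bf (i)} Let $g$ be the extension of $\partial_ih|_\Omega$ from Theorem \ref{sobolev}(i). Split its Fourier integral at frequency $1/r$ and apply the Cauchy--Schwarz inequality to both parts. Since $m>2$,
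\[
\|g\|_\infty\le C\big(r^{-1}\|g\|_{L^2}+r^{m-2}\|g\|_{W^{m-1}}\big)\le Cr^{-1}\big(\En(h)^{1/2}+r^{m-1}\|h\|_K\big)\le Cr^{-1}\|h\|_\alpha .
\]

\noindent{\bf (ii)} Fix $0<t_0<\operatorname{dist}(Q,\partial\Omega)$. For $z\in Q$, let $\overline h(t)$ be the average of $h^\circ$ over the circle of radius $t$ about $z$. Part (i) gives $|h^\circ(z)-\overline h(r)|\le C\|h\|_\alpha$. The trace and Poincar\'e inequalities give $|\overline h(t_0)|\le C\En(h)^{1/2}$. Finally,
\[
\overline h(t_0)-\overline h(r)=\frac1{2\pi}\int_{r<|y-z|<t_0}\nabla h(y)\cdot\frac{y-z}{|y-z|^2}\,\mathrm dy .
\]
Since $1/\rho(y)\le1/\rho_*+C|y-z|$, the square of the right side is at most
\[
\frac{\En(h)}{4\pi^2}\int_{r<|y-z|<t_0}\frac{\mathrm dy}{\rho(y)|y-z|^2}\le\En(h)\Big(\frac{\log(1/r)}{2\pi\rho_*}+C\Big).
\]

\noindent{\bf (iii)} The Poincar\'e inequality gives $\|\varphi_f\|_{W^1}\le C\|f\|_{L^2}$. Testing the equation with $g/\rho$ shows that $\varphi_f$ is a weak Neumann solution of $-\Delta\varphi_f=(f+\nabla\rho\cdot\nabla\varphi_f)/\rho$. Hence $\|\varphi_f\|_{W^2}\le C\|f\|_{L^2}$ by Theorem \ref{sobolev}(ii). Extend $\varphi_f$ to $\R^2$, and let $g_f$ be its part with frequencies at most $1/r$. Then $\En(\varphi_f-g_f)^{1/2}\le Cr\|f\|_{L^2}$ and $\|g_f\|_K\le Cr^{2-m}\|f\|_{L^2}$. \qed

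\subsection{Proof of Lemma \ref{design}}

Equip $\HK$ with $\langle\cdot,\cdot\rangle_\alpha$, and let $T_n$ represent the form $\nabla h(Z^{(n)})\cdot\nabla g(Z^{(n)})$. It is a positive operator of rank at most two, and $\Tr T_n\le\Lambda:=Cr^{-2}$ by Lemma \ref{energy}(i). Its mean represents $\En$, so $\|\E T_1\|\le1$. Testing with a fixed function that is nonconstant on $\Omega$ gives $\|\E T_1\|\ge c$.

Apply Theorem \ref{bernstein} with $V=\Lambda\,\E T_1$ and $t=\log^2N$. Since $d_V\le C\log N$, the deviation is at most $C(x^2+x)$, where $x=(\log N)^{3/2}/(r\sqrt N)\to0$. This is less than $\delta_\alpha$ for large $N$. \qed

\subsection{Proof of Proposition \ref{embed}}\label{app-embed}

\paragraph{The construction.}
Let $\ell:=2\lfloor r^{-1/(k+1)}\rfloor$ and $M:=\ell^2/4$. Fix a square $S_\emptyset\subset Q$ on which $\sup\rho<\rho'$. Given a square $S_w$, divide the concentric square of half its side into $M$ equal squares, and assign them to the children of $w$. The side shrinks by the factor $\ell$ at each level. Let $\Phi_w$ be the homothety from $S_w$ onto $[0,1]^2$, and let $z_x$ be the center of $S_x$.

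Let $E$ be the space of real trigonometric polynomials on $[0,1]^2$ with frequencies $\nu\in\mathbb Z^2$ such that $\log\ell\le|\nu|\le\ell$. Give it the norm $|f|^2=\int|\nabla f|^2$. Evaluation at any point is a functional on $E$ with the same norm $s$, where
\[
s^2=\sum_{\log\ell\le|\nu|\le\ell}\frac1{4\pi^2|\nu|^2}\sim\frac{\log\ell}{2\pi}.
\]
Define the unit vectors $e_j(x)$ by $f(\Phi_{x|j}(z_x))=s\langle f,e_j(x)\rangle$. Fix $\chi\in C_c^\infty((0,1)^2)$ with $0\le\chi\le1$ and $\chi=1$ on $[1/4,3/4]^2$, and set
\[
H_\theta:=\frac\sigma{\sqrt{N\rho'}}\sum_{j=1}^kF_j,\qquad F_j:=\sum_{w\text{ of length }j}(\chi\theta_w)\circ\Phi_w ,
\]
each term being extended by zero outside $S_w$.

\paragraph{Proof of (iii).}
We have $\chi(\Phi_{x|j}(z_x))=1$ for every $j$. Hence $H_\theta(z_x)=\tau\Theta_\theta(x)$ with $\tau=\sigma s/\sqrt{N\rho'}$. The asymptotics follow from $L\sim2\sqrt{\log\ell}$ and $\log\ell\sim\alpha\log N/(2(m-1)(k+1))$.

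\paragraph{Proof of (i).}
For $f\in E$ and fixed integers $p\ge1$, the restriction on the frequencies gives
\[
\|\chi f\|_{L^2}\le\frac{|f|}{\log\ell},\qquad\|\nabla(\chi f)\|_{L^2}\le\Big(1+\frac C{\log\ell}\Big)|f|,\qquad\|\chi f\|_{W^p}\le C\ell^{p-1}|f| .
\]
Let $\theta^{(j)}$ be the part of $\theta$ at level $j$. The terms of $F_j$ have disjoint supports, so rescaling yields
\begin{equation}\label{levels}
\|F_j\|_{L^2}\le\frac{C|\theta^{(j)}|}{\ell^{j}\log\ell},\qquad
\|\nabla F_j\|_{L^2}\le\Big(1+\frac C{\log\ell}\Big)|\theta^{(j)}|,\qquad
\|F_j\|_{W^p}\le C\ell^{(j+1)(p-1)}|\theta^{(j)}| .
\end{equation}
By interpolation, the last bound also holds for $p=m$. Since $\ell^{(k+1)(m-1)}\le CN^{\alpha/2}$, part (i) follows.

\paragraph{Proof of (ii).}
For $i<j$, integration by parts and \eqref{levels} give
\[
\Big|\int\nabla F_i\cdot\nabla F_j\Big|\le C\|F_i\|_{W^2}\|F_j\|_{L^2}\le\frac C{\log\ell}\,|\theta^{(i)}|\,|\theta^{(j)}| .
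\]
Therefore, uniformly in $\theta$,
\[
\En(H_\theta)\le\Big(\frac{\sup_{S_\emptyset}\rho}{\rho'}+o(1)\Big)\frac{\sigma^2|\theta|^2}N .
\]
Together with (i), this shows that $\|H_\theta\|_\alpha^2\le C|\theta|^2/N$. On $\D_\alpha$ and for large $N$, we conclude that
\[
|P\theta|^2=\frac N{\sigma^2}\En_N(H_\theta)\le\frac N{\sigma^2}\big(\En(H_\theta)+\delta_\alpha\|H_\theta\|_\alpha^2\big)\le|\theta|^2 ,
\]
which completes the proof. \qed

\end{document}
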